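\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\renewcommand{\hat}{\widehat}

\title{Provable Minority Guarantees without Reward Models:\\ Proportional von Neumann Winners from Offline Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective policy should not ignore a minority merely because it is outvoted. In offline reinforcement learning from human feedback (RLHF), such protection typically rests on reward models or on known groups. We determine what can be guaranteed with neither. For arbitrary stochastic or cyclic preferences, one policy gives every coalition of size $\alpha$ a win rate of $\alpha/2$ against every challenger, and this is optimal. Learning such a policy from $n$ offline comparisons per party, under coverage coefficient $C$, has three regimes. If $n\gtrsim C\log(1/\alpha)$, then $\Theta(\alpha^{-1}\log|\Pi|)$ parties are necessary and sufficient for a policy class $\Pi$. If $n$ is far below $C$, the number of parties needed is $(C/n)^{\Theta(1/\sqrt\alpha)}$. If $n\le 2/\sqrt\alpha-2$, no number of parties suffices. For parties with rankings we find the optimal large-population guarantee exactly, for every $n$ and $\alpha$. It is positive if and only if $\alpha>1/\lfloor(n+2)^2/4\rfloor$.
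\end{abstract}

\section{Introduction}

When people disagree, an aligned policy has to decide how much each of them counts. The multi-party RLHF framework of \citet{zhong} makes this decision explicit, and it has two parts. If each party has a linear Bradley--Terry--Luce (BTL) reward, one can learn the rewards and optimize Nash or Egalitarian welfare. If preferences are general and possibly cyclic, one averages the parties' preference matrices and computes a von Neumann winner.

Only the first part protects minorities. It needs a correct reward model, an arbitrary choice of reward zero, and enough data to estimate every party. The second part needs no reward model, but it is majority rule. Its authors list general function classes and latent or overlapping parties as open directions.

\paragraph{Example (2 blocs and 2 responses).}
Suppose $70\%$ of the population always prefers $A$ and $30\%$ always prefers $B$. The von Neumann winner always plays $A$, so the minority's win rate against $B$ is $0$. Playing $B$ with probability $0.3$ raises it to $0.15$, since a tie counts as half a win. However, with one comparison per party, this population cannot be told apart from one in which everybody prefers $A$ with probability $0.7$. Protection must therefore depend on how much we learn from each party.

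This leads to our question:
\begin{center}
\textit{With no reward model and no group labels, what can one policy guarantee to every minority, and how much offline feedback does that take?}
\end{center}

\paragraph{Scope.}
We know which comparisons came from the same party and nothing else about the parties. Coalitions are arbitrary, overlapping and unobserved. Feedback is not strategic. Guarantees are stated in win rates, which need no normalization of utilities.

\paragraph{Our approach and technical novelty.}
A win rate of order $\alpha$ seems to require about $1/\alpha$ relevant labels per party to estimate. We avoid estimating it. Each party is replaced by a random tournament on the policy class, built from one label per pair of policies. This tournament is noisy and full of cycles. Our existence theorem holds for all tournaments, so it holds for these, and convexity carries the guarantee back to the true preferences.

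When most pairs are unobserved, only low-degree polynomials in a party's preferences can be estimated. We run self-play on a convex polynomial loss. The matching lower bounds hide a minority at the endpoint node of a Gaussian quadrature rule. The minority stays invisible until some party's comparison graph has a large component among that party's top responses.

We prove the following.
\begin{itemize}
\item \textbf{Exact welfare values for general preferences.} Every coalition of size $\alpha$ can be guaranteed win rate $\alpha/2$, and the Nash welfare of win rates can be kept at least $1/e$. Both constants are optimal (Section~\ref{sec:exist}).
\item \textbf{Optimal offline learning with latent groups.} A one-pass algorithm attains $(1-\epsilon)\alpha/2$ from $O(\log|\Pi|/(\alpha\epsilon^2))$ parties with $O(C\log(1/(\alpha\epsilon)))$ comparisons each. The first bound is optimal up to a constant (Section~\ref{sec:many}).
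\item \textbf{The cost of few comparisons.} Far below $n=C$, the number of parties needed is $(C/n)^{\Theta(1/\sqrt\alpha)}$. For rankings, the best guarantee from unlimited parties is the value of an explicit moment problem. With $1,2,8$ and $18$ comparisons per party, the coalitions that can be protected are exactly those larger than $50\%$, $25\%$, $4\%$ and $1\%$ (Section~\ref{sec:few}).
\end{itemize}

\subsection{Related Work}

\paragraph{Heterogeneous and pluralistic RLHF.}
\citet{zhong} and \citet{maxmin} aggregate learned rewards. \citet{golz} bound the loss in average utility under individual BTL models, and \citet{brodkey} study groupwise versions of this distortion. \citet{ge} show that two comparisons per voter identify a population of linear utilities when any direction can be queried. Our lower bounds show that no fixed number of comparisons protects all minorities without such structure. \citet{kim} seek population-proportional policies from aggregate pairwise preferences.

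\paragraph{Preferences beyond scalar rewards.}
Von Neumann winners, or maximal lotteries \citep{fishburn,dudik}, underlie Nash learning from human feedback \citep{munos,swamy}. \citet{khalaf} make them robust to shifts in the preference data. Our criterion is a robust lottery whose shifts are all subpopulations of a given size, following \citet{hashimoto} in supervised learning.

\paragraph{Stable lotteries.}
For rankings, the inequality in Theorem~\ref{th:exist} is essentially the minimax lemma of \citet{charikar}. Its polynomial case is closely related to stable lotteries \citep{cheng} and universal alignment \citep{cai}. We extend it to cyclic preferences through the score inequality of \citet{landau}. The logarithm in Corollary~\ref{cor:values}(c) parallels the one for proportional fairness in \citet{ebadian}. Our main contribution is the learning theory of Sections~\ref{sec:many} and~\ref{sec:few}.

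\paragraph{Learning from few queries per person.}
\citet{halpern} show that small queries cannot compute plurality. Square-root savings from polynomial approximation go back to \citet{linial}, and \citet{chierichetti} use them to learn random utility models from small slates. Polynomial estimators paired with moment-matching lower bounds are standard in functional estimation \citep{wu}. We borrow these ideas. Our thresholds concern the choice of a policy and do not depend on the number of alternatives. Self-play with multiplicative weights is due to \citet{freund}.

\section{Preliminaries}

\paragraph{Notation.}
Write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$, and $\Delta_K$ for the probability simplex. Logarithms are natural, and $\lesssim$ hides absolute constants.

\subsection{Offline Data and Comparison Model}

States $s\sim\rho$ and actions lie in finite sets of any size. A \emph{party} is any function $P(a,b\mid s)\in[0,1]$ with $P(a,b\mid s)+P(b,a\mid s)=1$. It gives the probability of preferring $a$ to $b$. The \emph{population} $\mu$ is any distribution over parties.

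The policy class is $\Pi=\{\pi_1,\dots,\pi_K\}$ with $K\ge2$, and the learner outputs a mixture $p\in\Delta_K$. Define the win rates
\[
W_P(i,j)=\E_{s\sim\rho,\,a\sim\pi_i(s),\,b\sim\pi_j(s)}P(a,b\mid s),\qquad w_P(p,j)=\sum_ip_iW_P(i,j).
\]
Thus $W_P(i,j)+W_P(j,i)=1$.

The data come from $M$ parties drawn independently from $\mu$. Each contributes $n$ records $(s,a,b,y)$, independent given the party, with $s\sim\rho$, $(a,b)\sim g(\cdot\mid s)$ and $y\sim\mathrm{Ber}(P(a,b\mid s))$. The design $g$ is known. Put
\[
r_{ij}(s,a,b)=\frac{\pi_i(a\mid s)\,\pi_j(b\mid s)}{g(a,b\mid s)}.
\]
Except in Section~\ref{sec:pess}, we assume \emph{coverage} $C$, meaning $r_{ij}\le C$ for all $i,j$.

\subsection{Coalition Guarantees}

A \emph{coalition} is a membership function $h(P)\in[0,1]$, and its size is $\E_\mu h$.

\begin{definition}
The guarantee of $p$ to coalitions of size $\alpha\in(0,1]$ is
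\[
G_\alpha(p)=\min_{j\in[K]}\ \inf_{h:\ \E h\ge\alpha}\ \frac{\E[h(P)\,w_P(p,j)]}{\E h(P)}.
\]
We call $p$ an \emph{$\alpha$-proportional von Neumann winner} if $G_\alpha(p)\ge\alpha/2$.
\end{definition}

By linearity, mixed challengers do no better than pure ones. At $\alpha=1$ this is the usual von Neumann winner. For $N$ equally weighted parties, $G_{1/N}$ is the worst-case Egalitarian welfare of the win rates. The name has a simple reason. If a coalition of size $\alpha$ surely prefers $\pi_j$ to every other policy, its win rate against $\pi_j$ is $p_j/2$. The definition then forces $p_j\ge\alpha$.

For a law $\nu$ on $[0,1]$, let $L_\alpha(\nu)$ be the mean of its lowest $\alpha$ fraction. We use the formula of \citet{rockafellar}:
\begin{equation}\label{eq:tail}
L_\alpha(\nu)=\max_{t\in[0,1]}\Big\{t-\frac1\alpha\int(t-x)_+\,d\nu(x)\Big\}.
\end{equation}
Note that $G_\alpha(p)$ is the minimum over $j$ of $L_\alpha$ applied to the law of $w_P(p,j)$. In particular, for every real $t$,
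\begin{equation}\label{eq:hinge}
G_\alpha(p)\ge t-\frac1\alpha\max_j\E\,(t-w_P(p,j))_+ ,
\end{equation}
because $\E[h(t-w)]\le\E(t-w)_+$.

\section{Social Welfare under General Pairwise Preferences}\label{sec:exist}

We first ask what is possible when $\mu$ is known. A \emph{loss} is a continuous, convex, nonincreasing function $\psi$ on $[0,1]$. We allow $\psi(0)=+\infty$, and write $I(\psi)=\int_0^1\psi$.

\begin{theorem}\label{th:exist}
For every population and every loss $\psi$, some $p\in\Delta_K$ satisfies
\[
\max_j\E\,\psi(w_P(p,j))\le I(\psi).
\]
No smaller constant works for all $K$, even for populations of rankings.
\end{theorem}

\textit{Proof Sketch.} Draw the challenger from $p$ itself. For each party, the resulting win rate is no more spread out than a uniform variable. A fixed point makes this average challenger a best one. See Appendix~\ref{ap:exist}. \qed

\begin{corollary}\label{cor:values}
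The following hold for every population.
\begin{itemize}
\item[(a)] For each $\alpha$, an $\alpha$-proportional von Neumann winner exists.
\item[(b)] For each $\lambda\in(-1,1]$, some $p$ has isoelastic welfare $(\E\,w_P(p,j)^\lambda)^{1/\lambda}\ge(1+\lambda)^{-1/\lambda}$ for all $j$. For Nash welfare, $\lambda=0$, the value is $1/e$.
\item[(c)] For each $\xi>0$, one $p$ has $G_\alpha(p)\ge\alpha/\log(1+1/\xi)-\xi$ for all $\alpha$ at once.
\end{itemize}
The constants in (a) and (b) are optimal. A logarithm is necessary in (c): for each $D$, there is a population in which $\sum_{d=0}^D2^dG_{2^{-d}}(p)\le2$ for every $p$.
\end{corollary}

\section{Well-Covered Regime}\label{sec:many}

\subsection{Tournament Self-Play Algorithm}

Fix a loss $\psi$ with values in $[0,1]$. Algorithm~\ref{alg:main} processes each party once, in time $O(nK^2)$.

\begin{algorithm}[ht]
\caption{Tournament Self-Play}\label{alg:main}
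\textbf{Input:} The records of $M$ parties, a loss $\psi$, and a step size $\eta$.

\textbf{Output:} The mixture $\hat p=\frac1M\sum_{m=1}^Mp_m$.
\begin{algorithmic}[1]
\STATE Let $p_1$ be uniform on $[K]$.
\FOR{$m=1,\dots,M$}
\STATE Build the tournament $\hat W_m$ from the records of party $m$.
\STATE Set $\ell_m(j)=\psi\big(\sum_ip_m(i)\hat W_m(i,j)\big)$ for every $j$.
\STATE Set $p_{m+1}(j)\propto p_m(j)\exp(\eta\,\ell_m(j))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 1: One label per pair.} For each $i<j$, accept each of the party's records independently with probability $r_{ij}/C$. Let $\hat W_m(i,j)$ be the label of the first accepted record, or $1/2$ if there is none. Set $\hat W_m(j,i)=1-\hat W_m(i,j)$ and $\hat W_m(i,i)=1/2$.

\textbf{Step 2: Self-play.} A challenger gains weight when the current party strongly prefers it to the current mixture.

\subsection{Sample Complexity}

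\begin{theorem}\label{th:many}
Let $\eta\in(0,1]$, $\kappa=(1-1/C)^n$ and $\Lambda=\log(K^2/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:many}
\max_j\E\,\psi\big((1-\kappa)w_P(\hat p,j)+\kappa/2\big)\le(1+2\eta)I(\psi)+\frac{2\Lambda}{\eta M}.
\end{equation}
In particular, $\psi(x)=(1-x/\alpha)_+$ and $\eta=\min\{1,\sqrt{2\Lambda/(\alpha M)}\}$ give
\begin{equation}\label{eq:manyG}
G_\alpha(\hat p)\ge\frac\alpha2-\sqrt{\frac{8\alpha\Lambda}M}-\frac12e^{-n/C}.
\end{equation}
\end{theorem}

\textit{Proof Sketch.} The $p_m$-average of $\ell_m$ is at most $I(\psi)$ for every realized tournament. Hence no challenger accumulates a much larger score. Jensen's inequality removes the label noise. See Appendix~\ref{ap:many}. \qed

The bias decays exponentially in $n/C$, and nothing is paid for the number of coalitions. Bound \eqref{eq:many} also covers smoothed Nash welfare and the all-sizes guarantee, through rescalings of $-\log(x+\xi)$ and $1/(x+\xi)$. The number of parties is optimal.

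\begin{theorem}[Lower Bound]\label{th:lbM}
Let $\alpha,\epsilon\le1/2$ and $K\ge4/(\alpha\epsilon)^2$. Consider one state, with $\Pi$ consisting of $K$ actions. Suppose an algorithm attains $G_\alpha(\hat p)\ge(1-\epsilon)\alpha/2$ with probability $3/4$ for every population of rankings. Then
\[
M\ge\frac{\log K}{20\,\alpha\epsilon^2},
\]
even if it observes each sampled party's entire ranking.
\end{theorem}

\subsection{Pessimism under Partial Coverage}\label{sec:pess}

A population may admit a guarantee above $\alpha/2$, and some pairs of policies may be poorly covered. Pessimism handles both, at a slower rate. Fix any $C\ge1$ and define
\[
\underline W_m(i,j)=\min\Big\{1,\ \frac1n\sum_{\text{records of }m}\min\{r_{ij},C\}\,y\Big\}.
\]
Let $\tilde p$ maximize $G_\alpha$ computed with the uniform distribution on these $M$ matrices. By \eqref{eq:tail}, this is a linear program.

\begin{theorem}\label{th:pess}
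With probability at least $1-\delta$, every $p^*$ such that $r_{ij}\le C$ for all $i$ in its support and all $j$ satisfies
\[
G_\alpha(p^*)-G_\alpha(\tilde p)\lesssim\sqrt{\frac{C\log(e/\alpha)}n}+\frac1\alpha\sqrt{\frac{\log(K/\delta)}M}.
\]
\end{theorem}

Theorems~\ref{th:lbM} and~\ref{th:pess} are proved in Appendix~\ref{ap:many}.

\section{Extension to Few Comparisons per Party}\label{sec:few}

When $n\ll C$, almost every entry of $\hat W_m$ is uninformative. We now ask how far more parties can make up for fewer comparisons.

\subsection{Polynomial Self-Play Algorithm}

We choose a polynomial loss $\psi(x)=\sum_{l=0}^kc_lx^l$ with $k\le n$, and replace Lines 3 and 4 of Algorithm~\ref{alg:main} as follows.

\textbf{Step 1: Independent estimates.} Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ records of party $m$, and put $\tau=1-(1-1/C)^{\lfloor n/k\rfloor}$. For challenger $j$, accept each record with probability $\sum_ip_m(i)r_{ij}/C$. Let $X_l$ be $1/\tau$ times the first accepted label in block $l$, or $0$ if there is none.

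\textbf{Step 2: Unbiased score.} Set $\ell_m(j)=\sum_{l=0}^kc_lX_1\cdots X_l$.

\begin{theorem}\label{th:few}
There is an absolute constant $c_0$ with the following property. For $\alpha\le1/2$ and $1\le k\le n$, a suitable choice of $\psi$ and $\eta$ gives, with probability at least $1-\delta$,
\[
G_\alpha(\hat p)\ge\frac\alpha2-\frac{c_0}{k^2}-\frac{13}\alpha\Big(6+\frac{12kC}n\Big)^k\sqrt{\frac{\log(K/\delta)}M}.
\]
\end{theorem}

\textit{Proof Sketch.} We take $\psi(x)=\E(Y-x)_+$, where $Y$ has a polynomial density concentrated near $\alpha$. This loss is convex and costs $\E(Y-\alpha)^2/(2\alpha)$ in the guarantee. Polynomials can concentrate more tightly near an endpoint, which makes this cost $O(1/k^2)$. See Appendix~\ref{ap:few}. \qed

So $O(1/\sqrt\alpha)$ comparisons per party suffice, given enough parties. The next theorem shows that the large number of parties is unavoidable.

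\begin{theorem}[Lower Bound]\label{th:lbn}
Let $\alpha\le1/2$, $K=\lceil8/\alpha\rceil$ and $C\ge K^2$. There is a one-state environment with $K$ policies and coverage $C$ in which the following holds. If an algorithm attains $G_\alpha(\hat p)\ge\alpha/4$ with probability $3/4$ for every population of rankings, then
\[
M\ge\frac12\Big(\frac{C}{13(k+2)^2n}\Big)^{k+1}\qquad\text{for every integer }0\le k\le\frac2{\sqrt\alpha}-2 .
\]
\end{theorem}

Choosing $k$ suitably gives $\log(2M)\ge\min\{2/\sqrt\alpha,\ \sqrt{C/(13en)}\}-2$. For small $\alpha$, any method that uses $\mathrm{poly}(1/\alpha)$ parties therefore needs $n=\Omega(C/\log^2(1/\alpha))$. The requirement on $n$ in Theorem~\ref{th:many} is thus optimal up to logarithmic factors.

\subsection{Exact Guarantees for Rankings}

A \emph{ranking party} has a strict order on the actions in each state and answers according to it. Let $\mathcal M_n$ be the set of laws on $[0,1]$ whose first $n$ moments are those of the uniform law. Define
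\[
\gamma_n(\alpha)=\min_{\nu\in\mathcal M_n}L_\alpha(\nu),\qquad \beta_n=\frac1{\lfloor(n+2)^2/4\rfloor}.
\]

\begin{theorem}\label{th:exact}
Let $n\ge1$ and $\alpha\in(0,1]$, and consider populations of ranking parties.
\begin{itemize}
\item[(a)] In every environment with finite coverage and for every $\epsilon>0$, some algorithm attains $G_\alpha(\hat p)\ge\gamma_n(\alpha)-\epsilon$ with probability tending to $1$ as $M\to\infty$.
\item[(b)] With one state and $K$ actions, every algorithm has $\E\,G_\alpha(\hat p)\le\gamma_n(\alpha)+1/(2K)$ on some population. This holds for every $M$, even if the $n$ queries to each party are chosen adaptively.
\item[(c)] $\gamma_n(\alpha)>0$ if and only if $\alpha>\beta_n$.
\end{itemize}
\end{theorem}

\textit{Proof Sketch.} For a ranking, the position of a random challenger is exactly uniform. Theorem~\ref{th:exist} then extends to nonconvex polynomials, and duality for the moment problem gives (a). For (b), one action's position follows the extremal law, which $n$ comparisons cannot distinguish from the uniform law. See Appendix~\ref{ap:few}. \qed

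\subsection{The Three Regimes}

Let $M^*$ be the least number of parties with which $G_\alpha\ge\alpha/4$ can be attained with probability $3/4$. This is required for all populations, and all environments with at most $K$ policies and coverage $C$.

\begin{corollary}\label{cor:phase}
There is an absolute constant $c_1$ such that, for $\alpha\le1/2$, $K\ge16/\alpha^2$ and $C\ge K^2$:
\begin{center}
\begin{tabular}{ll}
\toprule
Comparisons per party & Parties needed\\
\midrule
$n\le2/\sqrt\alpha-2$ & $M^*=\infty$\\[3pt]
$c_1/\sqrt\alpha\le n\le(\alpha/52)^2C$ & $\frac12(C/n)^{1/(3\sqrt\alpha)}\le M^*\le(C/n)^{c_1/\sqrt\alpha}\log K$\\[3pt]
$n\ge C\log(4/\alpha)$ & $M^*=\Theta(\alpha^{-1}\log K)$\\
\bottomrule
\end{tabular}
\end{center}
The conditions on $K$ and $C$ are needed only for the lower bounds.
\end{corollary}

\section{Conclusion}

Minority protection does not require rewards, transitivity or group labels. Win rates have exact worst-case welfare values, and self-play approaches them from offline data over any finite policy class. The scarce resource is feedback from the same party. Above the coverage threshold, it is enough to sample each minority logarithmically often. Well below it, a larger panel compensates only at a cost exponential in $1/\sqrt\alpha$, and eventually not at all.

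\section{Discussion}

\paragraph{Computation.} The self-play algorithms are polynomial in $|\Pi|$. We do not give versions that access a large class only through an optimization oracle. Theorem~\ref{th:exact}(a) uses a Brouwer fixed point and is only a statistical result.

\paragraph{Future work.} Three gaps remain. Between the last two rows of Corollary~\ref{cor:phase}, Theorems~\ref{th:few} and~\ref{th:lbn} still apply but do not match. For cyclic preferences, we determine the threshold $n=\Theta(1/\sqrt\alpha)$ only up to a constant. Finally, we do not claim that the partial-coverage rate of Theorem~\ref{th:pess} is optimal.

\appendix

\section{Technical Details for the Welfare Values}\label{ap:exist}

\begin{lemma}[Score inequality]\label{le:score}
Let $W\in[0,1]^{K\times K}$ satisfy $W(i,j)+W(j,i)=1$. Let $p\in\Delta_K$ and $w_j=\sum_ip_iW(i,j)$. Then $\sum_jp_j\psi(w_j)\le I(\psi)$ for every finite loss $\psi$.
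\end{lemma}
\begin{proof}
First let $\psi(x)=(t-x)_+$ with $t\in[0,1]$. Put $J=\{j:w_j<t\}$ and $z=\sum_{j\in J}p_j$. Then
\[
\sum_{j\in J}p_jw_j\ge\sum_{i,j\in J}p_ip_jW(i,j)=z^2/2 .
\]
Hence $\sum_jp_j\psi(w_j)\le tz-z^2/2\le t^2/2=I(\psi)$. A general finite loss is the uniform limit of its piecewise linear interpolants. Each of these is a constant plus a nonnegative combination of such functions.
\end{proof}

\begin{lemma}\label{le:fix}
For continuous $F:\Delta_K\to\mathbb R^K$, some $p$ satisfies $\max_jF_j(p)=\sum_jp_jF_j(p)$.
\end{lemma}
\begin{proof}
Apply Brouwer's theorem to the Euclidean projection of $p+F(p)$ onto $\Delta_K$. A fixed point has $\langle F(p),q-p\rangle\le0$ for all $q\in\Delta_K$.
\end{proof}

\paragraph{Planted populations.}
Our main lower bounds use one state, with $\Pi$ equal to the actions $[K]$. A party draws independent scores $x_1,\dots,x_K$ and prefers lower scores. Under $\mu_0$ all scores are uniform on $[0,1]$. Under $\mu_{j,\nu}$ the score $x_j$ has law $\nu$ instead. Ties have probability zero. In both cases,
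\begin{equation}\label{eq:cond}
\E[w_P(p,j)\mid x_j]=(1-p_j)x_j+p_j/2 .
\end{equation}
Consider the parties in the lowest $\alpha$ fraction of $x_j$, and let $h(P)$ be the conditional probability of this event given $P$. This coalition shows that
\begin{equation}\label{eq:planted}
G_\alpha(p)\le L_\alpha(\nu)+p_j/2\qquad\text{under }\mu_{j,\nu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
For finite $\psi$, apply Lemma~\ref{le:fix} to $F_j(p)=\E\psi(w_P(p,j))$, and then Lemma~\ref{le:score} to each party.

In general, the finite losses $\psi_\xi(x)=\psi(\xi+(1-\xi)x)$ increase to $\psi$ as $\xi\downarrow0$. The sets $\{p:\max_j\E\psi_\xi(w_P(p,j))\le I(\psi)\}$ are nonempty, compact and nested. By monotone convergence, any common point works.

For optimality, take $\mu_0$, any $p$, and a $j$ with $p_j\le1/K$. The right side of \eqref{eq:cond} is at most $1/K+(1-1/K)x_j$. Jensen's inequality gives $\E\psi(w_P(p,j))\ge I(\psi_{1/K})$, which tends to $I(\psi)$.
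\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
For (a), use $\psi=(\alpha-x)_+$ and \eqref{eq:hinge}. Optimality follows from \eqref{eq:planted} with uniform $\nu$. For (b), use $-x^\lambda$, $-\log x$ or $x^\lambda$, according as $\lambda$ is positive, zero or negative.

For (c), use $\psi=1/(x+\xi)$. If a coalition of size at least $\alpha$ has mean win rate $v$, Jensen's inequality gives $\alpha/(v+\xi)\le\log(1+1/\xi)$.

For the last claim, let the actions be the nodes of a complete binary tree of depth $D$. A party is a uniform leaf. It ranks the nodes on its path to the root first, deepest first. Let $q_i$ be the mass of $p$ at depth $i$. Take a node at depth $d$ as challenger, with the leaves below it as coalition. Only path nodes at depth at least $d$ can win or tie. Averaging over the nodes at depth $d$ gives $G_{2^{-d}}(p)\le\sum_{i\ge d}q_i2^{-i}$. Multiply by $2^d$ and sum over $d$.
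\end{proof}

\section{Technical Details for the Well-Covered Regime}\label{ap:many}

\subsection{Proof of Theorem~\ref{th:many}}

\textbf{Step 1: Bounding the realized scores.}
Let $\Phi_m=\sum_j\exp(\eta\sum_{t\le m}\ell_t(j))$, so $\Phi_0=K$. For $x\in[0,1]$ we have $e^{\eta x}\le1+(e^\eta-1)x$. Lemma~\ref{le:score}, applied to $\hat W_m$, gives $\Phi_m/\Phi_{m-1}\le1+(e^\eta-1)I(\psi)$. Hence, for all $j$,
\[
\eta\sum_m\ell_m(j)\le\log K+(e^\eta-1)MI(\psi).
\]

\textbf{Step 2: Passing to expectations.}
Let $\bar\ell_m(j)$ be the expectation of $\ell_m(j)$ given the first $m-1$ rounds. Since $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$, the process
\[
\exp\Big(\sum_{t\le m}\big[(1-e^{-\eta})\bar\ell_t(j)-\eta\ell_t(j)\big]\Big)
\]
is a supermartingale. By Markov's inequality and a union bound, with probability $1-\delta$ its final value is at most $K/\delta$ for all $j$. Together with Step 1,
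\[
\frac1M\sum_m\bar\ell_m(j)\le e^\eta I(\psi)+\frac{\Lambda}{(1-e^{-\eta})M}\le(1+2\eta)I(\psi)+\frac{2\Lambda}{\eta M}.
\]

\textbf{Step 3: Finishing the proof.}
For each pair $i<j$, a record is accepted with probability $1/C$, and an accepted label has mean $W_P(i,j)$. So $\E[\hat W_m\mid P]=(1-\kappa)W_P+\kappa/2$ entrywise. Jensen's inequality gives
\[
\bar\ell_m(j)\ge\E_P\,\psi\big((1-\kappa)w_P(p_m,j)+\kappa/2\big).
\]
Averaging over $m$ and using convexity again proves \eqref{eq:many}.

For $\psi=(1-x/\alpha)_+$ we have $I(\psi)=\alpha/2$. Then \eqref{eq:hinge} with $t=\alpha-\kappa/2$ gives
\[
G_\alpha(\hat p)\ge\frac\alpha2-\eta\alpha-\frac{2\Lambda}{\eta M}-\frac\kappa2 .
\]
This yields \eqref{eq:manyG} if $2\Lambda\le\alpha M$. Otherwise the right side of \eqref{eq:manyG} is negative. \qed

\subsection{Proof of Theorem~\ref{th:lbM}}

Let $u=3\epsilon/2\le3/4$. Let $\nu$ spread mass $\alpha$ uniformly on each of $[0,(1-u)\alpha]$ and $((1-u)\alpha,2\alpha]$, with density $1$ elsewhere. Then $L_\alpha(\nu)=(1-u)\alpha/2$, and
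\[
\mathrm{KL}(\nu\,\|\,\mathrm{Unif})=-\alpha\log(1-u^2)\le4\alpha\epsilon^2 .
\]
By \eqref{eq:planted}, success under $\mu_{j,\nu}$ implies the event $E_j=\{\hat p_j\ge\alpha\epsilon/2\}$. At most $2/(\alpha\epsilon)\le\sqrt K$ of these events occur together. So some $E_j$ has probability at most $K^{-1/2}$ under $\mu_0$, and at least $3/4$ under $\mu_{j,\nu}$. The data-processing inequality and $K\ge64$ give
\[
4\alpha\epsilon^2M\ge\tfrac34\log\sqrt K-\log2\ge\tfrac15\log K .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{th:pess}}

Let $\underline G$ be $G_\alpha$ computed with the law of $\underline W_1$, and let $\hat G$ be its empirical version. We have $\E[\underline W_1\mid P]\le W_P$ entrywise. By Jensen's inequality and \eqref{eq:tail}, $\underline G\le G_\alpha$.

For a covered pair, the summands $r_{ij}y$ are nonnegative, with mean $W_P(i,j)$ and second moment at most $C$. Put $Z_{ij}=(W_P(i,j)-\underline W_1(i,j))_+$. The Chernoff bound with $e^{-x}\le1-x+x^2/2$ gives $\Prob(Z_{ij}\ge z)\le e^{-nz^2/(2C)}$. The top $\alpha$ fraction of a standard exponential variable has mean $\log(e/\alpha)$. So for any random $h\in[0,1]$ of mean $\alpha$, the Cauchy--Schwarz inequality gives
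\[
\E[hZ_{ij}]/\alpha\le\sqrt{2C\log(e/\alpha)/n}.
\]
Averaging over $i\sim p^*$ shows that $G_\alpha(p^*)-\underline G(p^*)$ obeys the same bound.

For fixed $j$, the functions $t-\sum_ip_i\underline W(i,j)$, with $t\in[0,1]$ and $p\in\Delta_K$, form the convex hull of $2K$ functions bounded by $1$. By Massart's lemma and contraction, their positive parts have Rademacher complexity at most $\sqrt{2\log(2K)/M}$. Bounded differences and a union bound over $j$ give $\sup_p|\hat G-\underline G|\lesssim\alpha^{-1}\sqrt{\log(K/\delta)/M}$ with probability $1-\delta$. Since $\hat G(\tilde p)\ge\hat G(p^*)$, the claim follows. \qed

\section{Technical Details for Few Comparisons}\label{ap:few}

\subsection{Proof of Theorem~\ref{th:few}}

\begin{lemma}\label{le:jackson}
Let $r\ge1$ be an integer and $1/(4r^2)\le\alpha\le1/2$. There is a random variable $Y\in[0,1]$ whose density is a polynomial of degree at most $4(r-1)$, with $\E(Y-\alpha)^2\lesssim\alpha/r^2$.
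\end{lemma}
\begin{proof}
Write $y=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and $\alpha=\sin^2(\theta_0/2)$. Then $1/r\le\theta_0\le\min\{\pi/2,\pi\sqrt\alpha\}$. The Jackson kernel
\[
J(u)=\Big(\frac{\sin(ru/2)}{r\sin(u/2)}\Big)^8
\]
is an even trigonometric polynomial of degree $4(r-1)$. It satisfies $J(u)\lesssim(1+r|u|)^{-8}$ for $|u|\le\pi$, and $J(u)\gtrsim1$ for $|u|\le1/r$.

The function $f(y)=J(\theta-\theta_0)+J(\theta+\theta_0)$ is even in $\theta$. It is therefore a nonnegative polynomial in $y$ of degree at most $4(r-1)$. Let $Y$ have density proportional to $f$.

We have $dy=\frac12\sin\theta\,d\theta$. The range $\theta\in[\theta_0,\theta_0+1/r]$ gives $\int f\,dy\gtrsim\theta_0/r$. Put $u=\theta-\theta_0$. The distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|u|$, so $f\lesssim(1+r|u|)^{-8}$. Also $|y-\alpha|\le|u|(\theta+\theta_0)/4$, and $\sin\theta\le\theta+\theta_0\le\theta_0(2+r|u|)$. Thus
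\[
\int(y-\alpha)^2f\,dy\lesssim\theta_0^3\int_{\mathbb R}u^2(1+r|u|)^{-5}\,du\lesssim\theta_0^3/r^3 .
\]
Dividing gives $\E(Y-\alpha)^2\lesssim\theta_0^2/r^2\lesssim\alpha/r^2$.
\end{proof}

\textbf{Step 1: Choosing the loss.}
Take $c_0\ge8$. The theorem is trivial unless $\alpha>16/k^2$. In that case $r=\lfloor(k+2)/4\rfloor\ge k/8$ satisfies the hypothesis of Lemma~\ref{le:jackson}. Set $\psi(x)=\E(Y-x)_+$. On $[0,1]$ this is a polynomial loss of degree at most $4r-2\le k$, with values in $[0,1]$. It satisfies $\psi(x)\ge(\E Y-x)_+$ and $I(\psi)=\E Y^2/2$.

\textbf{Step 2: Bounding the scores.}
Expand $\psi$ in the Chebyshev polynomials $T_l(2x-1)$. Each coefficient is at most $2$ in absolute value. The absolute monomial coefficients of $T_l(2x-1)$ sum to $T_l(3)\le6^l$. Hence $\sum_l|c_l|\le3\cdot6^k$. Moreover, $1/\tau\le1+C/\lfloor n/k\rfloor\le1+2kC/n$. So
\[
|\ell_m(j)|\le B:=3(6+12kC/n)^k .
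\]
Given the past and the party, the $X_l$ are independent with mean $w_P(p_m,j)$. The conditional mean of $\ell_m(j)$ given the past is therefore $\bar\ell_m(j)=\E_P\psi(w_P(p_m,j))$. By Lemma~\ref{le:score}, $\langle p_m,\bar\ell_m\rangle\le I(\psi)$.

\textbf{Step 3: Finishing the proof.}
Take $\eta=\sqrt{2\log K/M}/B$. Hoeffding's lemma, applied to the potential $\Phi_m$, gives
\[
\sum_m\big[\ell_m(j)-\langle p_m,\ell_m\rangle\big]\le\frac{\log K}\eta+\frac{\eta MB^2}2=B\sqrt{2M\log K}.
\]
The summands lie in $[-2B,2B]$. By the Azuma--Hoeffding inequality and a union bound, with probability $1-\delta$ the sum of their conditional means is larger by at most $2B\sqrt{2M\log(K/\delta)}$, for all $j$. By convexity,
\[
\max_j\E\psi(w_P(\hat p,j))\le\E Y^2/2+\Delta,\qquad\Delta=3B\sqrt{2\log(K/\delta)/M}.
\]
Now \eqref{eq:hinge} with $t=\E Y$ gives
\[
G_\alpha(\hat p)\ge\frac\alpha2-\frac{\E(Y-\alpha)^2}{2\alpha}-\frac\Delta\alpha .
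\]
Lemma~\ref{le:jackson} and $9\sqrt2<13$ complete the proof. \qed

\subsection{Two Lemmas on Moment Matching}

\begin{lemma}\label{le:quad}
For $k\ge0$, we have $\max_{\nu\in\mathcal M_k}\nu(\{0\})=\beta_k$.
\end{lemma}
\begin{proof}
We use two classical quadrature rules with positive weights \citep[25.4.31--32]{as}, rescaled to $[0,1]$. The $r$-node Radau rule is exact up to degree $2r-2$ and has weight $1/r^2$ at $0$. The $r$-node Lobatto rule is exact up to degree $2r-3$ and has weight $1/(r(r-1))$ at each endpoint.

Let $\nu_k$ be the first rule if $k=2r-2$, and the second if $k=2r-3$. Then $\nu_k\in\mathcal M_k$ and $\nu_k(\{0\})=\beta_k$. Let $q$ be the product of $(1-x/z)^2$ over its interior nodes $z$, multiplied by $1-x$ if $k$ is odd. This polynomial has degree $k$ and is nonnegative on $[0,1]$, with $q(0)=1$. So every $\nu\in\mathcal M_k$ has $\nu(\{0\})\le\int q\,d\nu=\int q\,d\nu_k=\beta_k$.
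\end{proof}

\begin{lemma}\label{le:hide}
View a fixed list of queries to one party as a graph on the actions. Suppose the component of $j$ has at most $k$ other vertices, and $\nu\in\mathcal M_k$. Then the labels have the same law under $\mu_{j,\nu}$ and $\mu_0$.
\end{lemma}
\begin{proof}
Labels in different components are independent, and comparing an action with itself gives a fair coin. The remaining labels in the component of $j$ are determined by the order of its scores. Suppose it has $l\le k$ other vertices. Given $x_j=x$, a specified order with $i$ of them before $j$ has probability $x^i(1-x)^{l-i}/(i!\,(l-i)!)$. This is a polynomial of degree at most $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lbn}}

\textbf{Step 1: The instance.}
Add an action $a_0$ outside $\Pi$, ranked last by all. The design gives probability $1/C$ to each ordered pair in $[K]^2$, and the rest to $(a_0,a_0)$. This has coverage $C$.

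Since $\beta_k\ge4/(k+2)^2\ge\alpha$, we have $z:=\alpha/\beta_k\le1$. Let $\nu$ have density $1$ on $(z,1]$. Distribute the remaining mass $z$ as $\nu_k$ rescaled to $[0,z]$. Then $\nu(\{0\})=\alpha$, so $L_\alpha(\nu)=0$.

\textbf{Step 2: One party reveals little.}
Condition on a party's queries, on the set $H=\{i:x_i\le z\}$, and on all scores outside $H$. These have the same law under $\mu_0$ and $\mu_{j,\nu}$. They determine all comparisons of distinct actions that are not both in $H$. Apply Lemma~\ref{le:hide} on $[0,z]$. The remaining labels have the same conditional law, unless $j\in H$ and its component in the query graph induced on $H$ has at least $l=k+1$ other vertices.

In that event, the induced graph contains a tree with $l$ edges through $j$. There are $\binom{K-1}l(l+1)^{l-1}\le(eK)^l$ possible trees. A given tree has all its edges queried with probability at most $(2n/C)^l$. Independently, it has all its vertices in $H$ with probability $z^{l+1}$. Since $Kz\le9(k+2)^2/4$, the total variation distance for one party is at most
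\[
\zeta:=\big(13(k+2)^2n/C\big)^{k+1}.
\]

\textbf{Step 3: Finishing the proof.}
By \eqref{eq:planted}, success under $\mu_{j,\nu}$ implies $\hat p_j\ge\alpha/2$. At most $2/\alpha\le K/4$ coordinates are this large. So for some $j$, this event has probability at most $1/4$ under $\mu_0$ and at least $3/4$ under $\mu_{j,\nu}$. Hence $M\zeta\ge1/2$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

The set $\mathcal M_n$ is convex and weakly compact. By \eqref{eq:tail}, $L_\alpha$ is lower semicontinuous, so the minimum $\gamma=\gamma_n(\alpha)$ is attained.

\textbf{Parts (b) and (c).}
Let $\nu$ be a minimizer. With $n$ queries, the component of $j$ has at most $n$ other vertices. By Lemma~\ref{le:hide}, every list of answers to every list of queries is equally likely under $\mu_{j,\nu}$ and $\mu_0$. The same then holds for every transcript of an adaptive protocol. Choose $j$ with $\E\hat p_j\le1/K$ under $\mu_0$, and apply \eqref{eq:planted}. This proves (b). Since $L_\alpha(\nu)=0$ exactly when $\nu(\{0\})\ge\alpha$, Lemma~\ref{le:quad} gives (c).

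\textbf{Part (a), Step 1: A dual polynomial.}
The expression in \eqref{eq:tail} is continuous, concave in $t$ and affine in $\nu$. By the minimax theorem, there is a $t$ such that $\phi(x)=(t-x)_+$ satisfies $\int\phi\,d\nu\le\alpha(t-\gamma)$ for all $\nu\in\mathcal M_n$.

For continuous $f$ on $[0,1]$, let $S(f)$ be the infimum of $\int_0^1\psi$ over polynomials $\psi\ge f$ of degree at most $n$. This functional is sublinear. By the Hahn--Banach theorem, some linear functional dominated by $S$ equals $S$ at $\phi$. It is positive and agrees with $\int_0^1$ on polynomials of degree at most $n$, so it is a law in $\mathcal M_n$. Hence $S(\phi)\le\alpha(t-\gamma)$. Fix a polynomial $\psi\ge\phi$ of degree at most $n$ with $\int_0^1\psi\le\alpha(t-\gamma+\epsilon/2)$.

\textbf{Step 2: An exact score identity.}
Let $\pi_p=\sum_ip_i\pi_i$. For a ranking party, let $u(s,a)$ be the $\pi_p$-mass of the actions it strictly prefers to $a$ in state $s$. Define
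\[
F_j(p)=\E_P\,\E_{s\sim\rho,\,a\sim\pi_j(s)}\int_0^1\psi\big(u(s,a)+v\,\pi_p(a\mid s)\big)\,dv .
\]
For each party and state, the intervals $[u(s,a),u(s,a)+\pi_p(a\mid s)]$ tile $[0,1]$. So $\sum_jp_jF_j(p)=\int_0^1\psi$. Given $P$, the argument of $\psi$ has mean $w_P(p,j)$. Since $\psi\ge\phi$ and $\phi$ is convex, $F_j(p)\ge\E\phi(w_P(p,j))$.

\textbf{Step 3: Estimation.}
Each $F_j$ is a polynomial in $p$. Its coefficients are known linear combinations of the finitely many numbers
\[
\rho(s)\,\Prob_P(b_1,\dots,b_l\text{ are all preferred to }a\text{ in }s),\qquad 0\le l\le n .
\]
Here each $b_i\ne a$, and only actions played in $s$ by some policy occur. By coverage, $g(b_i,a\mid s)>0$. So whenever $\rho(s)>0$, a party's first $l$ queries are $(s,b_1,a),\dots,(s,b_l,a)$ with positive probability. Empirical frequencies therefore give a polynomial map $\hat F$ with $\sup_{p,j}|\hat F_j(p)-F_j(p)|\le\alpha\epsilon/4$, with probability tending to $1$.

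Let $\hat p$ be given by Lemma~\ref{le:fix} for $\hat F$. On that event, $\max_jF_j(\hat p)\le\int_0^1\psi+\alpha\epsilon/2\le\alpha(t-\gamma+\epsilon)$. Now \eqref{eq:hinge} gives $G_\alpha(\hat p)\ge\gamma-\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:phase}}

The uniform design on $K$ actions has coverage $K^2\le C$. In the first row $\alpha\le\beta_n$. By Theorem~\ref{th:exact}(b,c) and Markov's inequality, the success probability is at most $2/(\alpha K)<3/4$ on some population.

For the second row, take $k=\lfloor2/\sqrt\alpha\rfloor-2$ in Theorem~\ref{th:lbn}. Then $k+1\ge2/(3\sqrt\alpha)$, and the base is at least $\alpha C/(52n)\ge\sqrt{C/n}$. For the upper bound, take $k=\lceil\sqrt{8c_0/\alpha}\rceil$ in Theorem~\ref{th:few}. Then $O(\alpha^{-4}(6+12kC/n)^{2k}\log K)$ parties suffice. This has the stated form because $C/n\ge(52/\alpha)^2$.

The third row follows from \eqref{eq:manyG}, and from Theorem~\ref{th:lbM} with $\epsilon=1/2$. \qed

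\end{document}
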